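\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{ex}{Example}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\ra}{\Rightarrow}
\newcommand{\lr}{\leftrightarrow}
\newcommand{\Kn}{\mathbf{K_n}}
\newcommand{\KDn}{\mathbf{KD_n}}
\newcommand{\KTn}{\mathbf{KT_n}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\HL}{\mathsf{H}(\mathbf{L})}
\newcommand{\GL}{\mathsf{G}(\mathbf{L})}
\newcommand{\V}{\mathsf{V}}
\newcommand{\Ap}{\mathcal{A}_p}

\begin{document}

\title[A Hilbert-style proof of uniform interpolation]{A Hilbert-style proof of uniform interpolation for the multi-agent modal logics $\Kn$, $\KDn$ and $\KTn$}
\author{Claude}
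\date{Autonomous unpublished manuscript}


\begin{abstract}
The uniform interpolation property (UIP) of classical propositional logic is proved by substituting $\top$ and $\bot$ for a variable. We show that the same argument gives UIP for the multi-agent modal logics $\Kn$, $\KDn$ and $\KTn$, once the two substitutions are replaced by a finite family of translations. The family, and with it the interpolant, is computed by recursion on modal depth. The proof treats the three logics together and starts from their Hilbert axioms. It uses no semantics, normal form theorem, cut elimination or proof search. Su's formulation of the theorem for sequents follows from the equivalence of the Hilbert systems with the sequent calculi, of which we include a short proof.
\end{abstract}

\maketitle

\section{Introduction}

A Craig interpolant of a derivable implication $A\to B$ is a formula $C$, in the variables common to $A$ and $B$, for which $A\to C$ and $C\to B$ are derivable. The {\sl uniform interpolation property} (UIP) asks for an interpolant that depends on only one side of the implication and on the shared variables. Write $\V(A)$ for the set of variables of $A$. A logic has UIP if, for every formula $A$ and finite set $Q$ of variables, there are formulas $\mathcal{I}_{pre}(A,Q)$ and $\mathcal{I}_{post}(A,Q)$, with variables in $\V(A)\cap Q$, such that:
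\begin{enumerate}
\item $\vdash \mathcal{I}_{pre}(A,Q)\to A$ and $\vdash A\to\mathcal{I}_{post}(A,Q)$;
\item if $\V(A)\cap\V(B)\subseteq Q$ and $\vdash B\to A$, then $\vdash B\to\mathcal{I}_{pre}(A,Q)$;
\item if $\V(A)\cap\V(B)\subseteq Q$ and $\vdash A\to B$, then $\vdash \mathcal{I}_{post}(A,Q)\to B$.
\end{enumerate}

For the modal logic $\mathbf{K}$, UIP is due to Ghilardi \cite{ghilardi} and Visser \cite{visser}. Kurahashi \cite{kurahashi} proves a Lyndon version semantically and transfers it from $\mathbf{K}$ to $\mathbf{KD}$ and $\mathbf{KT}$. The multi-agent logics are covered by Wolter's theorem on fusions \cite{wolter}, and are treated directly by Fang et al.\ \cite{fang} and Alassaf et al.\ \cite{alassaf}.

A second line of work begins with Pitts \cite{pitts}, who computed intuitionistic interpolants from a terminating sequent calculus. B{\'\i}lkov{\'a} \cite{bilkova} did the same for $\mathbf{K}$ and $\mathbf{KT}$; see \cite{giessen} for a recent survey. Su \cite{su} carried the method over to $\Kn$, $\KDn$ and $\KTn$. His proof establishes the structural properties of the calculi, defines the interpolant along a proof search, and verifies it by an analysis of cut-free derivations. For $\KTn$ these steps are repeated in a second calculus, designed to avoid loops.

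The shortest earlier proof that we know is the one for $\mathbf{K}$ by $\nabla$-normal forms, presented by Bezhanishvili, ten Cate and Iemhoff \cite[Section 5]{six}. A formula is put into normal form, the unwanted literals are erased, and the result is shown to express a bisimulation quantifier. To reach Su's theorem from there, one also needs Kripke completeness and a further argument for the axioms D and T.

This paper returns to Boole's elimination of a variable \cite{boole}. In classical logic, $A[p/\top]\wedge A[p/\bot]$ is the weakest $p$-free formula that implies $A$. There are three reasons for this: each substitution preserves theorems, each fixes the $p$-free formulas, and provably one of the two leaves the truth value of $A$ unchanged. Nothing in this argument requires the two maps to commute with $\Box_i$. Dropping that requirement, we construct for each modal formula $A$ finitely many maps $\sigma$ with the same three properties. The interpolant is then $\bigwedge_\sigma\sigma A$. The verification uses only propositional reasoning and the modal axioms and rules, so no completeness, normal form or cut elimination theorem has to be proved first.

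We have not seen this proof elsewhere, but several of its ingredients are familiar. Induction on modal depth is central to \cite{ghilardi,visser}, and case distinction over sets of subformulas is used in type elimination \cite[Section 7]{six}. Our clause for $\Box_i$ is a syntactic counterpart of the duplication of successors in bisimulation proofs. Its variant for $\KTn$ is the usual reading of a reflexive box as $\Box_iB\wedge B$. The guards in Definition \ref{def:retraction} are a finite form of the drinker principle $\exists x(\exists y\,D(y)\to D(x))$.

The sections are arranged as follows.
\begin{itemize}
\item Section \ref{sec:syntax} fixes the language and the Hilbert systems.
\item Section \ref{sec:uip} contains the whole proof of UIP for the three logics.
\item Section \ref{sec:sequent} restates the result for Su's sequent calculi, which gives \cite[Theorem 3.18 and Corollary 4.15]{su}. The auxiliary loop-free calculus, through which Su reaches the latter statement, is not needed and is not treated here.
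\end{itemize}

\section{Syntax}
\label{sec:syntax}

Formulas are given by the grammar
\[
A::=q\mid\bot\mid\neg A\mid A\wedge A\mid A\vee A\mid A\to A\mid\Box_iA,
\]
where $q$ ranges over countably many variables and $i$ over a finite set of agents. We put $\top:=\neg\bot$ and define $\lr$ as usual. The empty conjunction is $\top$ and the empty disjunction is $\bot$. A formula $A$ is {\sl $p$-free} if $p\notin\V(A)$, and $A[p/B]$ is the result of substituting $B$ for $p$ in $A$. The {\sl depth} of a formula is the greatest number of nested boxes in it.

\begin{defn}
The Hilbert system $\mathsf{H}(\Kn)$ has as axioms all instances of classical tautologies and of
\[
\text{(K)}\quad \Box_i(A\to B)\to(\Box_iA\to\Box_iB).
\]
Its rules are modus ponens and (Nec), which passes from $A$ to $\Box_iA$. The system $\mathsf{H}(\KDn)$ adds the axioms (D) $\neg\Box_i\bot$ to $\mathsf{H}(\Kn)$, and $\mathsf{H}(\KTn)$ adds the axioms (T) $\Box_iA\to A$ instead.
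\end{defn}

Throughout, $\LL$ is one of $\Kn$, $\KDn$, $\KTn$, and $\vdash A$ means that $A$ is a theorem of $\HL$. Theorems are closed under substitution. By (K) and (Nec),
\begin{equation}
\label{eq:rk}
\vdash A_1\wedge\dots\wedge A_m\to B
\quad\text{implies}\quad
\vdash\Box_iA_1\wedge\dots\wedge\Box_iA_m\to\Box_iB .
\end{equation}

\section{UIP in Logic $\Kn$, $\KDn$ and $\KTn$}
\label{sec:uip}

\subsection{Proof-theoretic properties of translations}

All maps below send formulas to formulas.

\begin{defn}
A map is {\sl Boolean} if it fixes $\bot$ and commutes with $\neg,\wedge,\vee,\to$. A map $N$ {\sl preserves theorems} if $\vdash B$ implies $\vdash NB$. It is {\sl normal} if it preserves theorems and $\vdash N(B\to C)\to(NB\to NC)$ for all $B,C$.
\end{defn}

Given a map $N_i$ for each agent $i$, any assignment of formulas to the variables extends uniquely to a Boolean map $\tau$ with
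\begin{equation}
\label{eq:tau}
\tau(\Box_iB)=
\begin{cases}
N_iB & \text{if $\LL$ is $\Kn$ or $\KDn$},\\
N_iB\wedge\tau B & \text{if $\LL$ is $\KTn$}.
\end{cases}
\end{equation}

\begin{lem}
\label{lem:preserve}
Suppose that every $N_i$ is normal and, if $\LL=\KDn$, that $\vdash\neg N_i\bot$. Then $\tau$ preserves theorems.
\end{lem}

\begin{proof}
We use induction on derivations. A Boolean map respects tautologies and modus ponens. The image of (K) follows propositionally from $N_i(A\to B)\to(N_iA\to N_iB)$. For $\KDn$ the image of (D) is $\neg N_i\bot$, and for $\KTn$ the image of (T) is a tautology. If $\Box_iB$ is obtained by (Nec), then $\vdash N_iB$ by normality and $\vdash\tau B$ by the induction hypothesis, so $\vdash\tau(\Box_iB)$.
\end{proof}

Fix a variable $p$. We now name the properties of Boole's two substitutions that we want to keep.

\begin{defn}
\label{def:retraction}
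A {\sl retraction} is a Boolean map $\sigma$ with $p$-free values that preserves theorems and satisfies $\vdash\sigma C\lr C$ for every $p$-free $C$.

Let $S$ be a finite nonempty family of Boolean maps. It {\sl covers} a finite set $\Phi$ of formulas if
\[
\vdash\bigvee_{\sigma\in S}\ \bigwedge_{B\in\Phi}(\sigma B\lr B).
\]
For formulas $D$ and $B$ we put
\[
[D]_SB:=\bigwedge_{\sigma\in S}(G_\sigma\to\sigma B),
\qquad\text{where}\quad
G_\sigma:=\Bigl(\bigvee_{\rho\in S}\rho D\Bigr)\to\sigma D .
\]
\end{defn}

The guards $G_\sigma$ select the members of $S$ that make $D$ true, or all members if none does. The formula $[D]_SB$ says that every selected member makes $B$ true.

\begin{lem}
\label{lem:select}
Let $S$ be a finite nonempty family of retractions that covers $\Phi$. Let $\Psi\subseteq\Phi$ and $D=\bigwedge\Psi$. Then:
\begin{enumerate}[(a)]
\item the map $B\mapsto[D]_SB$ is normal and has $p$-free values;
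\item $\vdash[D]_SC\lr C$ for every $p$-free $C$;
\item $\vdash D\wedge[D]_SB\to B$ for $B\in\Phi$;
\item $\vdash D\to[D]_SB$ for $B\in\Psi$.
\end{enumerate}
\end{lem}

\begin{proof}
Item (a) holds because each $\sigma\in S$ preserves theorems, commutes with $\to$ and has $p$-free values.

In (b), each $\sigma C$ is equivalent to $C$, so $[D]_SC$ is equivalent to $(\bigvee_\sigma G_\sigma)\to C$. The antecedent is a tautology.

For (c) and (d) we reason propositionally, by cases on the covering disjunction. So assume $D$, and assume $\sigma B\lr B$ for one $\sigma\in S$ and all $B\in\Phi$. Then $\sigma D$ holds, and hence so does $G_\sigma$. For $B\in\Phi$, the formula $[D]_SB$ therefore yields $\sigma B$, and so $B$. This proves (c). Since $\sigma D$ holds, each guard $G_\rho$ yields $\rho D$, which has $\rho B$ as a conjunct when $B\in\Psi$. This proves (d).
\end{proof}

\subsection{Main theorem of $\mathsf{H}(\Kn)$, $\mathsf{H}(\KDn)$ and $\mathsf{H}(\KTn)$}

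\begin{defn}
\label{def:Ap}
Let $A$ be a formula of depth $d$, and let $\Phi_k$ be the set of its subformulas of depth at most $k$. We define finite families $S_k$ of Boolean maps.
\begin{itemize}
\item $S_0$ consists of the substitutions $[p/\top]$ and $[p/\bot]$.
\item $S_{k+1}$ has one member $\tau_t$ for each subset $t\subseteq\Phi_{k+1}$. This map sends $p$ to $\top$ if $p\in t$ and to $\bot$ otherwise, and it fixes the other variables. On boxed formulas it is given by \eqref{eq:tau}, with
\[
N_iB:=\Box_i[D_i]_{S_k}B,
\qquad
D_i:=\bigwedge\{C\mid\Box_iC\in t\}.
\]
\end{itemize}
Finally, we put
\[
\Ap(A):=\bigwedge_{\sigma\in S_d}\sigma A .
\]
\end{defn}

\begin{ex}
In $\Kn$, let $A$ be $\Box_1(q\to p)\to(\Box_1p\vee\Box_1\neg p)$. Both $A[p/\top]$ and $A[p/\bot]$ are theorems, so Boole's conjunction gives no information. For $t=\{\Box_1(q\to p)\}$, the formula $\tau_t(\Box_1B)$ is equivalent to
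\[
\Box_1\bigl(B[p/\top]\wedge(\neg q\to B[p/\bot])\bigr).
\]
Hence $\tau_tA$ is equivalent to $\Box_1\top\to(\Box_1q\vee\Box_1\bot)$, that is, to $\Box_1q$. Since $\vdash\Box_1q\to A$, Theorem \ref{thm:main}(iii) below shows that $\Ap(A)$ is itself equivalent to $\Box_1q$.
\end{ex}

\begin{prop}
\label{prop:cover}
For every $k$, the family $S_k$ consists of retractions and covers $\Phi_k$.
\end{prop}

\begin{proof}
We use induction on $k$. The two substitutions in $S_0$ are retractions. They cover the box-free formulas in $\Phi_0$, by cases on $p\vee\neg p$.

Assume the claim for $k$, and fix $t\subseteq\Phi_{k+1}$. If $\Box_iB\in\Phi_{k+1}$ then $B\in\Phi_k$, so Lemma \ref{lem:select} applies to $S_k$, $\Phi_k$ and each $D_i$. We refer to its items as (a)--(d).

{\sl The map $\tau_t$ is a retraction.} By (a), (K) and (Nec), each $N_i$ is normal and has $p$-free values. By (b) and \eqref{eq:rk},
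\begin{equation}
\label{eq:free}
\vdash N_iC\lr\Box_iC\qquad\text{for $p$-free }C.
\end{equation}
In particular, $\vdash\neg N_i\bot$ if $\LL=\KDn$. Thus $\tau_t$ has $p$-free values, and it preserves theorems by Lemma \ref{lem:preserve}. Induction on $p$-free $C$ gives $\vdash\tau_tC\lr C$, with \eqref{eq:free} as the step for $\Box_iC$. For $\KTn$, the extra conjunct $\tau_tC$ in that step is equivalent to $C$ by the induction hypothesis, so it follows from $\Box_iC$ by (T).

{\sl The family $S_{k+1}$ covers $\Phi_{k+1}$.} Put
\[
\chi_t:=\bigwedge_{B\in t}B\ \wedge\bigwedge_{B\in\Phi_{k+1}\setminus t}\neg B .
\]
We first show that
\begin{equation}
\label{eq:type}
\vdash\chi_t\to(N_iB\lr\Box_iB)\qquad\text{for }\Box_iB\in\Phi_{k+1}.
\end{equation}
By \eqref{eq:rk} we have $\vdash\chi_t\to\Box_iD_i$. From (c) and \eqref{eq:rk} we get $\vdash\Box_iD_i\wedge N_iB\to\Box_iB$, which gives one direction. For the other, if $\Box_iB\in t$ then $\vdash\Box_iD_i\to N_iB$ by (d) and \eqref{eq:rk}, and if $\Box_iB\notin t$ then $\vdash\chi_t\to\neg\Box_iB$.

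Induction on $B\in\Phi_{k+1}$ now gives $\vdash\chi_t\to(\tau_tB\lr B)$. For variables this holds by the definition of $\tau_t$, and $\bot$ and the connectives are immediate. For boxed formulas it is \eqref{eq:type}, the extra conjunct for $\KTn$ being absorbed by (T) as before. Since $\bigvee_t\chi_t$ is a tautology, $S_{k+1}$ covers $\Phi_{k+1}$.
\end{proof}

\begin{thm}
\label{thm:main}
Let $\LL\in\{\Kn,\KDn,\KTn\}$. For every formula $A$ and variable $p$:
\begin{enumerate}[(i)]
\item $\V(\Ap(A))\subseteq\V(A)\setminus\{p\}$;
\item $\vdash\Ap(A)\to A$;
\item if $C$ is $p$-free and $\vdash C\to A$, then $\vdash C\to\Ap(A)$.
\end{enumerate}
\end{thm}

\begin{proof}
By Proposition \ref{prop:cover}, $S_d$ is a family of retractions that covers $\Phi_d$, and $A\in\Phi_d$.

(i) Retractions have $p$-free values, and Definition \ref{def:Ap} introduces no variable outside $\V(A)$.

(ii) Covering gives $\vdash\bigvee_{\sigma\in S_d}(\sigma A\lr A)$, and each disjunct implies $\Ap(A)\to A$.

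(iii) For each $\sigma\in S_d$ we have $\vdash\sigma C\to\sigma A$ and $\vdash\sigma C\lr C$. Hence $\vdash C\to\sigma A$.
\end{proof}

\begin{cor}
\label{cor:uip}
The logics $\Kn$, $\KDn$ and $\KTn$ have UIP, and the interpolants are computable.
\end{cor}

\begin{proof}
Let $\V(A)\setminus Q=\{p_1,\dots,p_m\}$, and put
\[
\mathcal{I}_{pre}(A,Q):=\mathcal{A}_{p_1}(\cdots\mathcal{A}_{p_m}(A)\cdots),
\qquad
\mathcal{I}_{post}(A,Q):=\neg\mathcal{I}_{pre}(\neg A,Q).
\]
If $\V(A)\cap\V(B)\subseteq Q$, then no $p_j$ occurs in $B$. So the conditions on $\mathcal{I}_{pre}$ follow from $m$ applications of Theorem \ref{thm:main}, and those on $\mathcal{I}_{post}$ follow by contraposition. Definition \ref{def:Ap} is a syntactic recursion, with no test for derivability.
\end{proof}

\begin{rem}
Let $A$ have length $\ell$ and depth $d$. To compute $\Ap(A)$, one needs only the formulas $\sigma B$ with $\sigma\in S_k$, $B\in\Phi_k$ and $k\le d$. These have depth at most $k$. As $S_k$ has at most $2^\ell$ members, their greatest length grows by a factor $2^{O(\ell)}$ from one level to the next. Hence $\Ap(A)$ has depth at most $d$ and length $2^{O(\ell(d+1))}$. We do not claim that this length is optimal.
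\end{rem}

\section{UIP in the sequent calculi}
\label{sec:sequent}

\subsection{Proof-theoretic properties of sequent calculi}

A sequent $\Gamma\ra\Delta$ consists of two finite multisets of formulas. Call a formula {\sl basic} if it is a variable, $\bot$, or of the form $\Box_iB$.

\begin{defn}[\cite{su}]
The calculus $\GL$ has the initial sequents $\Gamma,q\ra q,\Delta$ and $\bot,\Gamma\ra\Delta$. Its propositional rules are the left and right rules of $\mathbf{G3cp}$ \cite{negri} for $\wedge,\vee,\to$, and the two rules that move a formula across $\ra$ and negate it. The modal rules are
\[
\frac{\Gamma\ra B}{\Sigma,\Box_i\Gamma\ra\Box_iB,\Omega}\,(\Box_K)
\qquad
\frac{\Gamma\ra{}}{\Sigma,\Box_i\Gamma\ra\Omega}\,(\Box_D)
\qquad
\frac{\Box_iB,B,\Gamma\ra\Delta}{\Box_iB,\Gamma\ra\Delta}\,(\Box_T).
\]
Here $\Sigma$ and $\Omega$ consist of basic formulas, no member of $\Sigma$ has the form $\Box_iC$, and $\Gamma$ is nonempty in $(\Box_D)$. All three calculi have $(\Box_K)$. Only $\mathsf{G}(\KDn)$ has $(\Box_D)$, and only $\mathsf{G}(\KTn)$ has $(\Box_T)$.
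\end{defn}

The next fact is standard, and we prove it only to keep the paper self-contained. The proof combines the usual saturation argument with a two-valued evaluation of Hilbert derivations, in the manner of Kleene's slash (see \cite{jerabek} for such valuations in modal logic).

\begin{prop}
\label{prop:equi}
The sequent $\Gamma\ra\Delta$ is derivable in $\GL$ if and only if $\vdash\bigwedge\Gamma\to\bigvee\Delta$.
\end{prop}

\begin{proof}
The direction from left to right is an induction on derivations, using \eqref{eq:rk}, (D) and (T) for the modal rules. For the converse, note that $\HL$ is consistent, because erasing all boxes turns theorems into tautologies. We argue by induction on the greatest depth of a formula in the sequent.

Let $\Gamma\ra\Delta$ be underivable. For as long as possible, pass to an underivable premise of a propositional rule or, for $\KTn$, of an instance of $(\Box_T)$ whose formula $B$ has not yet been a member of an antecedent. There is at most one step of the second kind for each subformula, and the other steps shorten the sequent. So we stop at an underivable sequent $\Gamma'\ra\Delta'$ of basic formulas. Let $\Gamma^*$ and $\Delta^*$ collect the members of all antecedents and of all succedents met on the way. No step removes a basic formula, so their basic members lie in $\Gamma'$ and $\Delta'$ respectively.

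Let $\Gamma_i$ be the multiset $\{B\mid\Box_iB\in\Gamma'\}$. Put $N_iB:=\top$ if $\vdash\bigwedge\Gamma_i\to B$, and $N_iB:=\bot$ otherwise. Each $N_i$ is normal. If $\Box_iB\in\Delta'$, then $\Gamma_i\ra B$ is underivable because of $(\Box_K)$, so $N_iB=\bot$ by the induction hypothesis. For $\KDn$ we also have $N_i\bot=\bot$. This follows in the same way from $(\Box_D)$ if $\Gamma_i$ is nonempty, and from consistency otherwise.

Send the variables in $\Gamma'$ to $\top$ and the others to $\bot$, and extend this assignment to $\tau$ by \eqref{eq:tau}. Each $\tau B$ has no variables or boxes, so it is true or false. By induction on $B$, it is true if $B\in\Gamma^*$ and false if $B\in\Delta^*$:
\begin{itemize}
\item For variables and $\bot$, this holds because $\Gamma'\ra\Delta'$ is not initial.
\item A non-basic formula was decomposed at some step, and its components in the chosen premise give it the required value.
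\item If $\Box_iC\in\Delta^*$, then $N_iC=\bot$. If $\Box_iC\in\Gamma^*$, then $N_iC=\top$ and, for $\KTn$, also $C\in\Gamma^*$.
\end{itemize}
Thus $\tau(\bigwedge\Gamma\to\bigvee\Delta)$ is false, and by consistency it is not a theorem. By Lemma \ref{lem:preserve}, neither is $\bigwedge\Gamma\to\bigvee\Delta$.
\end{proof}

\subsection{Main theorem of $\mathsf{G}(\Kn)$, $\mathsf{G}(\KDn)$ and $\mathsf{G}(\KTn)$}

\begin{thm}
\label{thm:sequent}
Let $\LL\in\{\Kn,\KDn,\KTn\}$. For finite multisets $\Gamma,\Delta$ and a variable $p$, put $\Ap(\Gamma;\Delta):=\Ap(\bigwedge\Gamma\to\bigvee\Delta)$. Then:
\begin{enumerate}[(i)]
\item $\V(\Ap(\Gamma;\Delta))\subseteq\V(\Gamma\cup\Delta)\setminus\{p\}$;
\item $\GL\vdash\Gamma,\Ap(\Gamma;\Delta)\ra\Delta$;
\item if $\Pi,\Lambda$ are finite multisets of $p$-free formulas and $\GL\vdash\Pi,\Gamma\ra\Delta,\Lambda$, then $\GL\vdash\Pi\ra\Ap(\Gamma;\Delta),\Lambda$.
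\end{enumerate}
\end{thm}

\begin{proof}
By Proposition \ref{prop:equi} and propositional logic, these are the three items of Theorem \ref{thm:main} for $A=\bigwedge\Gamma\to\bigvee\Delta$ and $C=\bigwedge\Pi\wedge\neg\bigvee\Lambda$.
\end{proof}

Corollary \ref{cor:uip} passes to the sequent calculi in the same way. Conditions (i)--(iii) determine $\Ap(\Gamma;\Delta)$ up to provable equivalence, so our formula is equivalent to the one that interprets propositional quantifiers in \cite[Section 5]{su}.

\section{Conclusion and Future Direction}

In $\Kn$, $\KDn$ and $\KTn$, the pre-interpolant of a formula with respect to a variable is the conjunction of its images under finitely many retractions (Theorem \ref{thm:main}). One construction serves all three logics. The axiom (D) requires no change to it, and (T) requires one extra conjunct in \eqref{eq:tau}.

We leave two questions open. The guards use the formulas $\sigma D$ both positively and negatively, so our interpolants need not respect the polarity of variables. One may ask whether a variant gives the uniform Lyndon interpolants of \cite{kurahashi}. One may also ask whether covering families can be constructed as directly for a transitive logic with UIP, such as $\mathbf{GL}$.

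\end{document}
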